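# Penalized Inertial Forward-Backward Projection Methods for the Nearest Common Zero of Infinitely Many Sums of Accretive Mappings in Separable Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial forward-backward projection theorem of Wei, Shang and Agarwal is extended from Hilbert spaces to every separable uniformly convex Banach space $E$, without smoothness or Opial's condition. A penalty of weight $\lambda$ is added to the projection step, and an iterate is accepted only when it passes a residual test. Each step needs finitely many evaluations of the mappings and the approximate solution of a generally non-convex minimization problem. The backward mappings are m-accretive, the forward mappings are cocoercive, and a common zero is assumed to exist. For admissible step sizes bounded away from zero, and errors with known bounds tending to zero, the accepted iterates converge strongly to the common zero nearest to the initial point, provided that $\lambda$ is at least a geometric constant $\kappa(E)\le 1$. Every smaller weight fails on a linear problem. Non-separable uniformly convex spaces are also settled: the method can be made to work in exactly those spaces in which some deterministic method works, and these spaces are characterized. The constant $\kappa(L^q)$ is computed, and capillarity systems in $L^q$, $2\le q<\infty$, are treated as an application.

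**Keywords:** m-accretive mapping; shrinking projection method; metric projection; uniformly convex space; asymptotic center; capillarity systems

**MSC:** 47H06; 47H09; 47J25

## 1. Introduction and Preliminaries

Throughout, $E$ is a real uniformly convex Banach space, and the arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence. Such a space is reflexive and has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Every non-empty closed convex set $K\subset E$ contains exactly one point $P_Kx$ nearest to a given $x$.

A mapping $B:E\to2^E$ is *accretive* if $\|x-y\|\le\|x-y+s(a-b)\|$ whenever $a\in Bx$, $b\in By$ and $s>0$. It is *m-accretive* if, in addition, $I+sB$ is surjective for all $s>0$. Its resolvents $(I+sB)^{-1}$ are then non-expansive on $E$.

We call $A:E\to E$ *$\mu$-cocoercive*, where $\mu>0$, if $I-2\mu A$ is non-expansive. In a Hilbert space this is the same as being $\mu$-inversely strongly accretive.

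Given cocoercive mappings $A_i$, m-accretive mappings $B_i$ and a point $u_1$, the problem is to find

$$P_Su_1,\qquad\text{where } S=\bigcap_{i=1}^\infty(A_i+B_i)^{-1}0. \tag{1}$$

In 2008, following Nakajo and Takahashi [1], Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method in a Hilbert space $H$. Its simplest form for a non-expansive mapping $T$ is

$$C_1=H,\qquad C_{n+1}=\{p\in C_n:\|Tu_n-p\|\le\|u_n-p\|\},\qquad u_{n+1}=P_{C_{n+1}}u_1. \tag{2}$$

Khan, Suantai and Cholamjiak [3] gave an inertial forward-backward version. In 2019, Wei, Shang and Agarwal [4] treated problem (1) in $H$ by the scheme

$$\begin{cases}
v_n=u_n+k_n(u_n-u_{n-1}),\\
w_n=\alpha_nu_n+\beta_n\sum_{i=1}^\infty\omega_{n,i}(I+s_{n,i}B_i)^{-1}(I-s_{n,i}A_i)v_n+\gamma_ne_n,\\
C_{n+1}=\{p\in C_n:\|w_n-p\|^2\le(1-\gamma_n)\|u_n-p\|^2+\gamma_n\|e_n-p\|^2\\
\qquad\qquad+k_n^2\|u_n-u_{n-1}\|^2-2\beta_nk_n\langle u_n-p,u_{n-1}-u_n\rangle\},\\
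Q_{n+1}=\{p\in C_{n+1}:\|u_1-p\|^2\le\|u_1-P_{C_{n+1}}u_1\|^2+\sigma_{n+1}\},\\
u_{n+1}\in Q_{n+1}.
\end{cases} \tag{3}$$

Their main result, Theorem 1 of [4], asserts that $u_n\to P_Su_1$. It needs an additional condition on the step sizes; see Remark 2.

Earlier work in Banach spaces is of three kinds. First, there are forward-backward methods of Halpern or viscosity type in spaces with a smooth norm [5–7]. Their limits are described by the sunny non-expansive retraction onto $S$, which in general differs from $P_S$. For example, if $S$ consists of the constants in $L^q(0,1)$, this retraction gives the mean value, whereas $P_S$ gives the best constant approximation in $L^q$.

Second, there are shrinking methods with non-summable errors and, recently, with inertia [8,9]. They concern mappings defined by inequalities for the duality mapping or for a Bregman distance. Outside Hilbert spaces, resolvents of accretive mappings need not satisfy those inequalities.

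The third kind is closest to this paper. After related work of Xu [10], Matsushita and Takahashi [11] considered a non-expansive self-mapping $T$ of a bounded closed convex set $K$, in a smooth uniformly convex space with duality mapping $J$. They reached the nearest fixed point by

$$\begin{cases}
C_n=\overline{\mathrm{co}}\,\{p\in K:\|p-Tp\|\le t_n\|u_n-Tu_n\|\},\\
D_n=\{p\in K:\langle u_n-p,J(u_1-u_n)\rangle\ge0\},\\
u_{n+1}=P_{C_n\cap D_n}u_1.
\end{cases} \tag{4}$$

Kimura and Nakajo [12] extended this approach to families of mappings. However, a single set $C_n$ in (4) involves the values of $T$ at all points of $K$. We know of no earlier method that reaches $P_Su_1$ with finitely many evaluations per step, even for one m-accretive mapping in $L^q(0,1)$, $q\ne2$.

This paper has four aims:

1. to reach $P_Su_1$ with finitely many evaluations per step in every separable uniformly convex space, through the accepted iterates of a penalized form of (3), assuming $S\neq\emptyset$, admissible step sizes bounded below and vanishing errors (Theorem 1 and Corollary 1);
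2. to find the smallest penalty weight for which this holds (Theorem 2);
3. to characterize the uniformly convex spaces, separable or not, in which any deterministic method solves (1), and to show that the new method works in all of them (Theorem 3);
4. to compute the smallest weight in $L^q$ and to apply the method to capillarity systems for $q\ge2$ (Theorems 4 and 5).

The following tools will be used.

**Lemma 1.** *(see [13]) For each $R>0$ there is a continuous strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*
$$\Big\|\frac{x+y}2\Big\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-g(\|x-y\|)\qquad\text{for }\|x\|,\|y\|\le R.$$

**Lemma 2.** *(see [14]) Let $T:E\to E$ be non-expansive. Its fixed point set $Fix(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 3.** *(see [15]) The norm of a reflexive Banach space is Fréchet differentiable on a dense set.*

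**Lemma 4.** *(compare [5]) Let $A$ be $\mu$-cocoercive, let $B$ be m-accretive, and put $T_s=(I+sB)^{-1}(I-sA)$ for $0<s\le2\mu$. Then $T_s$ is non-expansive, $Fix(T_s)=(A+B)^{-1}0$, and*
$$\|x-T_{2\mu}x\|\le\frac{2\mu}{s}\|x-T_sx\|,\qquad x\in E.$$

**Proof.** The mapping $I-sA$ is a convex combination of $I$ and $I-2\mu A$, so $T_s$ is non-expansive. The equation $x=T_sx$ means that $-Ax\in Bx$.

Put $t=2\mu$, $y=T_sx$ and $b=(x-y)/s-Ax\in By$. Then $y=(I+tB)^{-1}(y+tb)$, and hence
$$\|y-T_tx\|\le\|y+tb-x+tAx\|=(t/s-1)\|x-y\|.$$
The triangle inequality gives the last claim. □

The next notion is the ultrafilter form of Edelstein's asymptotic center [16].

**Definition 1.** *Let $\{x_l\}$ be bounded and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Put $\rho(y)=\lim_{\mathcal U}\|x_l-y\|$. The minimizer $c_Z$ of $\rho$ over a closed subspace $Z$ is called the center of $\{x_l\}$ in $Z$.*

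For the constant sequence $x_l=x$ one has $c_Z=P_Zx$.

**Lemma 5.** *In the setting of Definition 1:*

*(1) $c_Z$ exists and is unique, and every sequence $\{a_j\}\subset Z$ with $\limsup_j\rho(a_j)\le\inf_Z\rho$ converges to $c_Z$;*

*(2) if $Z_1\subset Z_2\subset\cdots$ are closed subspaces whose union is dense in $Z$, then $c_{Z_j}\to c_Z$;*

*(3) if $Z$ is finite-dimensional, then $\lim_{\mathcal U}P_Zx_l=c_Z$.*

**Proof.** (1) The function $\rho$ is 1-Lipschitz and coercive, so a minimizing sequence $\{a_j\}$ is bounded. By Lemma 1,
$$g(\|a_j-a_k\|)\le\tfrac12\rho(a_j)^2+\tfrac12\rho(a_k)^2-(\inf\nolimits_Z\rho)^2.$$
Thus every minimizing sequence is Cauchy, which proves all the assertions.

(2) By continuity of $\rho$, we have $\rho(c_{Z_j})\to\inf_Z\rho$. Apply (1).

(3) The bounded sequence $\{P_Zx_l\}$ has a limit $b\in Z$ along $\mathcal U$. For $y\in Z$ we have $\rho(b)=\lim_{\mathcal U}\|x_l-P_Zx_l\|\le\rho(y)$. □

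**Definition 2.** *The constant $\kappa(E)$ is the smallest $\kappa\ge0$ such that*
$$\|\hat x-c_E\|\le\kappa\,\rho(c_E) \tag{5}$$
*for all bounded sequences $\{x_l\}$ and all free ultrafilters $\mathcal U$, where $\hat x$ is the weak limit of $\{x_l\}$ along $\mathcal U$.*

Weak lower semicontinuity of the norm gives $\kappa(E)\le1$. In a Hilbert space $\rho(y)^2=\rho(\hat x)^2+\|y-\hat x\|^2$, so the constant is $0$. The agreement of weak limits with centers is a known form of Opial's condition [17]; see Theorem 3.19 of [18]. Thus $\kappa(E)$ measures the failure of that condition.

**Definition 3.** *A closed subspace $Y\subset E$ is called contractive if $\|P_Yx\|\le\|x\|$ for all $x\in E$.*

The space $E$ itself is contractive, and so is every closed subspace of a Hilbert space. For any closed subspace $Y$ one has $P_Y(y+tx)=y+tP_Yx$ for $y\in Y$ and $t\in\mathbb R$. Hence a contractive subspace satisfies
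$$\|y-P_Yx\|\le\|y-x\|,\qquad y\in Y,\ x\in E. \tag{6}$$

**Lemma 6.** *Let $Z$ be a closed subspace, and let $\xi\ne0$ satisfy $P_Z\xi=0$. There is a bounded linear m-accretive mapping $B$ with $B^{-1}0=\mathbb R\xi$ such that $(I+sB)^{-1}x=x/(1+s)$ for all $x\in Z$ and $s>0$.*

**Proof.** Since $\operatorname{dist}(\xi,Z)=\|\xi\|$, the Hahn–Banach theorem gives $f\in E^*$ with $\|f\|=1$, $f|_Z=0$ and $f(\xi)=\|\xi\|$. Then $\Pi x=f(x)\xi/\|\xi\|$ is a projection of norm one onto $\mathbb R\xi$. Put $B=I-\Pi$. The operator $I+sB=(1+s)I-s\Pi$ is invertible, satisfies $\|(I+sB)x\|\ge\|x\|$, and equals $(1+s)I$ on $Z$. □

## 2. Penalized Inertial Forward-Backward Algorithms

The standing hypotheses of this section are as follows.

(1) For each $i\in\mathbb N$, $A_i:E\to E$ is $\mu_i$-cocoercive and $B_i:E\to2^E$ is m-accretive. The set $S$ of common zeros is non-empty.

(2) The parameters satisfy $k_n\in\mathbb R$, $s_{n,i}>0$, $\sigma_n>0$, $\varepsilon_n\ge0$ and $\lambda\ge0$.

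(3) The computational errors satisfy $\|e_{n,i}(x)\|\le\varepsilon_n$. Only the bound $\varepsilon_n$ is known to the algorithm.

(4) $\{y_n\}$ is a sequence in $E$, and $E_n=\operatorname{span}\{y_1,\dots,y_n\}$. The point $y_n$ may be chosen at the beginning of step $n$.

We write
$$T_{n,i}=(I+s_{n,i}B_i)^{-1}(I-s_{n,i}A_i),\qquad \Phi_m(p)=\|p-u_1\|+\lambda\operatorname{dist}(p,E_m).$$

### 2.1. Penalized Inertial Forward-Backward Projection Algorithms

The sets $Q_n$ below follow the idea of [4]. They are useful here because the sets $C_n$ may be non-convex, so that the infima need not be attained. The distinction between serious and null steps is borrowed from bundle methods [19].

**Theorem 1.** *Consider the algorithm*

$$\begin{cases}
u_0,u_1\in E,\quad C_1=E,\quad m_1=1,\quad z_1=u_1,\\
v_n=u_n+k_n(u_n-u_{n-1}),\\
V_n=\{v_n,y_n\}\cup\{P_{E_j}u_n:1\le j\le n\},\\
w_{n,i}(x)=T_{n,i}x+e_{n,i}(x)\qquad(x\in V_n,\ i\le n),\\
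C_{n+1}=\{p\in C_n:\|w_{n,i}(x)-p\|\le\|x-p\|+\varepsilon_n\ \text{ for all }x\in V_n,\ i\le n\},\\
(m_{n+1},z_{n+1})=(m_n+1,u_n)\text{ if step }n\text{ is serious, and }(m_n,z_n)\text{ otherwise},\\
Q_{n+1}=\{p\in C_{n+1}:\Phi_{m_{n+1}}(p)\le\inf_{C_{n+1}}\Phi_{m_{n+1}}+\sigma_{n+1}\},\\
u_{n+1}\in Q_{n+1},\qquad n\in\mathbb N.
\end{cases} \tag{7}$$

*Here step $n$ is called serious if, for some $j$ with $m_n\le j\le n$, the point $x=P_{E_j}u_n$ satisfies*
$$\|x-w_{n,i}(x)\|\le1/m_n\qquad\text{for all }i\le m_n. \tag{8}$$

*Assume that:*

*(i) $s_{n,i}\le2\mu_i$, and $\inf_ns_{n,i}>0$ for each $i$;*

*(ii) $\sigma_n\to0$ and $\varepsilon_n\to0$;*

*(iii) the closure $Y$ of the set $\{y_n:n\in\mathbb N\}$ is a contractive subspace containing all $u_n$, $n\ge1$, and all computed values $w_{n,i}(x)$;*

*(iv) $\lambda\ge\kappa(E)$.*

*Then infinitely many steps are serious, and $z_n\to P_Su_1$.*

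**Proof.** The argument has six steps. Put $T_i=(I+2\mu_iB_i)^{-1}(I-2\mu_iA_i)$ and $L_i=2\mu_i/\inf_ns_{n,i}$. By Lemmas 2 and 4, $S=\bigcap_iFix(T_i)$ is closed and convex. For $x\in V_n$ and $i\le n$, Lemma 4 gives
$$\|w_{n,i}(x)-p\|\le\|x-p\|+\varepsilon_n\qquad(p\in S), \tag{9}$$
$$\|x-T_ix\|\le L_i\big(\|x-w_{n,i}(x)\|+\varepsilon_n\big). \tag{10}$$
Write $\bar u=P_Su_1$ and $\delta=\|\bar u-u_1\|$.

Step 1. *The algorithm is well defined and $\{u_n\}$ is bounded.*

Since $m_n\le n$, the values needed in (8) have been computed. By (9), $S\subset C_n$ for all $n$. As $\sigma_{n+1}>0$, the set $Q_{n+1}$ is non-empty. Comparison with $\bar u\in C_n$ gives
$$\|u_n-u_1\|+\lambda\operatorname{dist}(u_n,E_{m_n})\le\delta+\lambda\operatorname{dist}(\bar u,E_{m_n})+\sigma_n,\qquad n\ge2. \tag{11}$$
The right-hand side is at most $\delta+\lambda\|\bar u\|+\sigma_n$.

Step 2. *If $\{x_l\}$ is bounded and $x_l\in C_l$ for all $l$, then its center $c=c_Y$ along any free ultrafilter belongs to $S$.*

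The subspace $Y$ either equals $\{0\}$ or has no isolated points. Hence every tail of $\{y_n\}$ is dense in $Y$, and there are $n_1<n_2<\cdots$ with $y_{n_j}\to c$.

Fix $i$. For $n_j\ge i$ put $a_j=w_{n_j,i}(y_{n_j})$, which lies in $Y$ by (iii). For $l>n_j$ we have $x_l\in C_{n_j+1}$, so $\|a_j-x_l\|\le\|y_{n_j}-x_l\|+\varepsilon_{n_j}$. Taking the limit in $l$ along the ultrafilter gives
$$\rho(a_j)\le\rho(y_{n_j})+\varepsilon_{n_j}\to\rho(c).$$
By Lemma 5(1), $a_j\to c$. Now (10) yields $y_{n_j}-T_iy_{n_j}\to0$, and so $T_ic=c$.

Step 3. *The point $\bar u$ lies in $Y$, and therefore $\operatorname{dist}(\bar u,E_m)\to0$.*

Step 2, applied to the constant sequence $x_l=\bar u$, shows that $P_Y\bar u\in S$. Since $u_1\in Y$, inequality (6) gives $\|u_1-P_Y\bar u\|\le\delta$. The nearest point of $S$ is unique, so $P_Y\bar u=\bar u$.

Step 4. *Infinitely many steps are serious.*

Suppose that $m_n=m$ for all $n\ge n_0$. Fix a free ultrafilter $\mathcal U$ and consider the centers of $\{u_n\}$. By Step 2, $c=c_Y\in S$. By Lemma 5(2), there is $j\ge m$ with $\|c_{E_j}-c\|<1/(4m)$.

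By Lemma 5(3), the set of $n$ with $\|P_{E_j}u_n-c\|<1/(4m)$ belongs to $\mathcal U$, and so it is infinite. Choose such an $n$ with $n\ge\max\{n_0,j\}$ and $\varepsilon_n\le1/(2m)$. For $x=P_{E_j}u_n$ and $i\le m$, inequality (9) gives
$$\|x-w_{n,i}(x)\|\le2\|x-c\|+\varepsilon_n\le1/m.$$
Thus step $n$ is serious and $m_{n+1}=m+1$, a contradiction.

Step 5. *The accepted iterates split into approximate common zeros and a sequence with center $0$ in $E$.*

Let $n(m)$ be the index of the $m$-th serious step, so that $m_{n(m)}=m$. Put $b_m=u_{n(m)}$. Let $x_m=P_{E_{j(m)}}b_m$, with $j(m)\ge m$, be a point that passes test (8) at this step. Put $\xi_m=b_m-x_m\in Y$. Then
$$\|\xi_m\|\le\operatorname{dist}(b_m,E_m)\le\|b_m\|, \tag{12}$$
so all three sequences are bounded. From (11), (12) and Step 3,
$$\limsup_m\big(\|b_m-u_1\|+\lambda\|\xi_m\|\big)\le\delta. \tag{13}$$
From (8) and (10),
$$x_m-T_ix_m\to0\qquad\text{for each }i. \tag{14}$$

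Now let $\rho$ be the function of Definition 1 for any subsequence of $\{\xi_m\}$ and any free ultrafilter. If $y\in E_l$ and $m\ge l$, then $x_m+y\in E_{j(m)}$, and so $\|\xi_m\|\le\|\xi_m-y\|$. By density, $\rho(0)\le\rho(y)$ for all $y\in Y$. For arbitrary $x\in E$, inequality (6) and $\xi_m\in Y$ give
$$\rho(x)\ge\rho(P_Yx)\ge\rho(0).$$
Hence the center in $E$ is $0$.

Step 6. *$z_n\to\bar u$.*

Every subsequence of the indices $m$ has a further subsequence along which
$$b_m\rightharpoonup b,\qquad x_m\rightharpoonup x,\qquad\|b_m-u_1\|\to\alpha,\qquad\|\xi_m\|\to r.$$
By (14) and Lemma 2, $x\in S$. Since $\xi_m\rightharpoonup b-x$, Step 5 and (5) give $\|b-x\|\le\kappa(E)r\le\lambda r$. Together with (13) and weak lower semicontinuity of the norm, this gives
$$\delta\le\|x-u_1\|\le\|b-u_1\|+\lambda r\le\alpha+\lambda r\le\delta.$$
All these inequalities are equalities. Thus $x=\bar u$ and $\|b-u_1\|=\alpha$. By the Kadec–Klee property, $b_m\to b$ along the subsequence. In particular $b\in Y$, and (12) shows that
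$$\|\xi_m\|\le\|b_m-b\|+\operatorname{dist}(b,E_m)\to0.$$
Hence $b=x=\bar u$. It follows that the whole sequence $\{b_m\}$ converges to $\bar u$. Finally, $z_n=b_{m_n-1}$ as soon as $m_n\ge2$, and $m_n\to\infty$. □

**Corollary 1.** *Let $E$ be separable and let $\{y_n\}$ be dense in $E$. Under (i) and (ii), algorithm (7) satisfies $z_n\to P_Su_1$ for every $\lambda\ge\kappa(E)$, and in particular for $\lambda=1$.*

**Proof.** Condition (iii) holds with $Y=E$. □

**Remark 1.** *In a Hilbert space one may take $\lambda=0$, and then the whole sequence $\{u_n\}$ converges, as is asserted for (3).* Indeed, the limit of a weakly convergent subsequence is its center in $Y$, so it lies in $S$ by Step 2. Inequality (11) gives $\limsup_n\|u_n-u_1\|\le\delta$, and hence $u_n\to\bar u$. By the proof of Theorem 3, condition (iii) can be arranged in every Hilbert space.

**Remark 2.** *The lower bound in (i) is absent from Theorem 1 of [4], but some condition of this kind is needed there too.* In (3) take $H=\mathbb R$, $A_i=I$, $B_i=0$, $e_n=0$, $\beta_n=\frac12$, $s_{n,i}=\gamma_n=1/(n+3)$ and $\alpha_n=\frac12-\gamma_n$. If $u_{n-1}=u_n=1$, then $w_n=1-\frac32\gamma_n$. The point $p=1$ satisfies the new constraint, because $\frac94\gamma_n^2\le\gamma_n$. Thus $u_n\equiv1$ is an admissible sequence, although $S=\{0\}$.

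**Remark 3.** Unlike (3), algorithm (7) contains no infinite sum and does not use the error vectors themselves. The numbers $k_n$ are unrestricted, because the inertial point only contributes additional valid constraints. There is also a cost. Step $n$ uses up to $n(n+2)$ forward-backward evaluations, and finding a point of $Q_{n+1}$ is in general a non-convex problem. That problem involves only the norm and finitely many stored vectors. No rate of convergence is claimed.

**Remark 4.** Step 2 does not use the hypothesis $S\ne\emptyset$. Hence, if $S=\emptyset$, no $C_n$ is empty and (i)–(iii) hold, then $\|u_n\|\to\infty$. A Hilbert space alternative of this type is proved in [20].

### 2.2. Penalized Mid-Point Projection Algorithms

An implicit mid-point step, as in Theorem 2 of [4], can also be used.

**Corollary 2.** *Let $\beta_n\le1$ and $\inf_n\beta_n>0$. Theorem 1 and Corollary 1 remain true if $T_{n,i}x$ in (7) is replaced by the unique solution $w$ of*
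$$w=(1-\beta_n)x+\beta_nT_{n,i}\Big(\frac{x+w}2\Big).$$

**Proof.** The right-hand side is a contraction in $w$, so the solution exists and is unique. For $p\in S$,
$$\|w-p\|\le(1-\tfrac{\beta_n}2)\|x-p\|+\tfrac{\beta_n}2\|w-p\|,$$
and hence $\|w-p\|\le\|x-p\|$. Moreover,
$$\|x-T_{n,i}x\|\le\Big\|x-T_{n,i}\Big(\frac{x+w}2\Big)\Big\|+\frac12\|x-w\|=\Big(\frac1{\beta_n}+\frac12\Big)\|x-w\|.$$
Thus (9) and (10) hold, with larger constants $L_i$. The proof of Theorem 1 uses the formula for $w_{n,i}(x)$ only through these two inequalities. □

### 2.3. Relationship with the Geometry of the Space

Both results of this subsection compare two problems that give the same answers to all evaluations made. This is the resisting oracle idea of Nemirovsky and Yudin [21].

#### 2.3.1. The Smallest Admissible Weight

**Theorem 2.** *Let $0\le\lambda<\kappa(E)$. Take $A_i=0$ and $B_i=I$ for all $i$, so that $S=\{0\}$. There are $u_1\in E$ and $\eta>0$ such that every run of (7) with $\sigma_n\to0$ satisfies*
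$$\limsup_n\|u_n-u_1\|\le\|u_1\|-\eta. \tag{15}$$
*Under (i)–(iii), the sequence $\{z_n\}$ therefore does not converge to $P_Su_1$, even weakly.*

**Proof.** Choose a sequence that violates (5) with $\kappa=\lambda$. It has $\rho(c_E)>0$, since (5) holds with $\kappa=1$. After translation and scaling we obtain a bounded sequence $\{\xi_l\}$ and a free ultrafilter $\mathcal U$ such that the center in $E$ is $0$, $\lim_{\mathcal U}\|\xi_l\|=1$, and the weak limit satisfies $\|\hat\xi\|>\lambda$.

By Lemma 3, the norm has a Fréchet derivative $h$ at some point $u_1$ with $2\|u_1-\hat\xi\|<\|\hat\xi\|-\lambda$. Since $\|h\|=1$ and $h(u_1)=\|u_1\|$,
$$h(\hat\xi)\ge\|u_1\|-\|u_1-\hat\xi\|\ge\|\hat\xi\|-2\|u_1-\hat\xi\|>\lambda.$$
The sequence $\{\xi_l\}$ is bounded, so Fréchet differentiability gives, as $t\downarrow0$,
$$\lim_{\mathcal U}\big(\|u_1-t\xi_l\|+\lambda\|t\xi_l\|\big)=\|u_1\|-t\big(h(\hat\xi)-\lambda\big)+o(t).$$
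Fix $t>0$ and $\eta>0$ such that the left-hand side is smaller than $\|u_1\|-\eta$.

Consider any run and any $n$. Let $Z$ be the span of $V_1\cup\dots\cup V_n$. The center of $\{\xi_l\}$ in $Z$ is $0$, so $\lim_{\mathcal U}P_Z\xi_l=0$ by Lemma 5(3). Hence, for some $l$, the point $p=t(\xi_l-P_Z\xi_l)$ satisfies
$$P_Zp=0,\qquad\|u_1-p\|+\lambda\|p\|<\|u_1\|-\eta.$$
In particular $p\ne0$. Let $B$ be given by Lemma 6 for $Z$ and $p$. Replacing every $B_i$ by $B$ changes none of the exact values used in the first $n$ steps. Since $Bp=0$, inequality (9) for the new problem shows that $p\in C_{n+1}$. Therefore
$$\|u_{n+1}-u_1\|\le\Phi_{m_{n+1}}(p)+\sigma_{n+1}<\|u_1\|-\eta+\sigma_{n+1},$$
which proves (15).

By (15), $0$ is not a weak cluster point of $\{u_n\}$. Steps 1–4 of Theorem 1 do not use (iv), so infinitely many steps are serious. Hence $0$ is not a weak cluster point of $\{z_n\}$ either. □

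**Remark 5.** Better projection sets cannot lower the threshold. The proof of (15) applies to any rule that builds $C_{n+1}$ from finitely many evaluations and guarantees $S\subset C_{n+1}$ for every problem.

#### 2.3.2. The Admissible Spaces

By a *deterministic method* on $E$ we mean a procedure of the following kind. It receives $u_1$ and the constants $\mu_i$. At each step it requests finitely many values $A_ix$ or $(I+sB_i)^{-1}x$, and it outputs a point of $E$. The requests and outputs are arbitrary functions of the input and of the earlier answers.

**Theorem 3.** *For a uniformly convex Banach space $E$, the following statements are equivalent.*

*(a) There is a deterministic method whose outputs converge weakly to $P_Su_1$ for every $u_1$, whenever $A_i=0$, $\mu_i=1$ and all $B_i$ equal one bounded linear m-accretive mapping.*

*(b) Every separable subspace of $E$ is contained in a separable contractive subspace.*

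*(c) There is a rule for choosing the points $y_n$ such that (7) gives $z_n\to P_Su_1$ for all data satisfying the standing hypotheses, (i), (ii) and (iv).*

**Proof.** (a) ⇒ (b). For $u\in E$, run the method with $u_1=u$, $A_i=0$ and $B_i=I$. Its outputs converge weakly to $0$. Let $Z_u$ be the closed span of the countably many points at which values are requested. We claim that
$$P_{Z_u}\xi=0\quad\Longrightarrow\quad\|u+\xi\|\ge\|u\|. \tag{16}$$
We may assume that $\xi\ne0$. Take $B$ from Lemma 6, and run the method again with $B_i=B$. By induction, the two runs have the same requests, answers and outputs. Thus (a) forces $P_{\mathbb R\xi}u=0$, which gives (16).

Let $Y_0$ be a separable subspace. Given $Y_k$, choose a countable dense set $D_k\subset Y_k$, and let $Y_{k+1}$ be the closed span of $Y_k$ and all $Z_u$ with $u\in D_k$. The closure $Y$ of $\bigcup_kY_k$ is a separable subspace.

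Take $x\in E$ and put $\xi=x-P_Yx$. Then $\operatorname{dist}(\xi,Y)=\|\xi\|$, so $P_{Z_u}\xi=0$ for all $u\in\bigcup_kD_k$. By (16) and density, $\|u+\xi\|\ge\|u\|$ for all $u\in Y$. The choice $u=P_Yx$ gives $\|x\|\ge\|P_Yx\|$. Hence $Y$ is contractive.

(b) ⇒ (c). Put $Z_0=\{0\}$. At the beginning of step $n$, choose a separable contractive subspace $Z_n$ containing $Z_{n-1}$, $u_n$ and all values computed so far. Choose also a dense sequence $\{d_{n,l}\}_{l\in\mathbb N}$ in $Z_n$. Write $n=2^{a-1}(2l-1)$ with $a,l\in\mathbb N$, and set $y_n=d_{a,l}$. This is possible because $a\le n$.

The closure of $\{y_n:n\in\mathbb N\}$ is the subspace $Y=\overline{\bigcup_nZ_n}$. It contains all iterates $u_n$, $n\geq 1$, and all computed values. By Lemma 5(2) for constant sequences, $P_{Z_n}x\to P_Yx$ for every $x$, so $Y$ is contractive. Thus (iii) holds and Theorem 1 applies.

(c) ⇒ (a). Use exact evaluations, take $u_0=u_1$, fix admissible parameters, and fix a choice function for all selections. Then (7), with outputs $z_n$, is a deterministic method. □

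**Remark 6.** Condition (b) holds in separable spaces and in Hilbert spaces. It also holds in $\ell^q(\Gamma;L^q(0,1))$ for $1<q<\infty$ and any set $\Gamma$, because the elements supported on a fixed countable subset of $\Gamma$ form a separable contractive subspace. Example 1 below shows that (b) can fail.

## 3. Applications

### 3.1. Preparation in Lebesgue Spaces

Let $1<q<\infty$ and $q'=q/(q-1)$. For real $t$ put $t^*=|t|^{q-1}\operatorname{sgn}t$. We use two standard facts. The mapping $\xi\mapsto\xi^*$ from $L^q$ to $L^{q'}$ is uniformly continuous on bounded sets, and convexity gives
$$\|\xi-h\|_q^q\ge\|\xi\|_q^q-q\int\xi^*h. \tag{17}$$

For $a,b>0$, let $\xi_{a,b}$ be the function on $(0,1)$ that equals $a$ on an interval of length $b^{q-1}/(a^{q-1}+b^{q-1})$ and equals $-b$ elsewhere. With $t=b/a$, direct calculation gives
$$\int_0^1\xi_{a,b}^*=0,\qquad\frac{\big|\int_0^1\xi_{a,b}\big|}{\|\xi_{a,b}\|_q}=\frac{|t^{q-1}-t|}{(t+t^q)^{1/q'}(1+t)^{1/q}}. \tag{18}$$

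**Theorem 4.** *For every non-empty open set $\Omega\subset\mathbb R^N$,*
$$\kappa(L^q(\Omega))=\kappa_q:=\sup_{t>0}\frac{|t^{q-1}-t|}{(t+t^q)^{1/q'}(1+t)^{1/q}}.$$

**Proof.** The space $L^q(\Omega)$ is linearly isometric to $L^q(0,1)$, so we work on $(0,1)$.

Step 1. *$\kappa(L^q)\ge\kappa_q$.*

We use oscillating functions as in Opial's example [17]. Extend $\xi_{a,b}$ periodically and put $\xi_l(s)=\xi_{a,b}(ls)$. Then $\|\xi_l\|_q=\|\xi_{a,b}\|_q$, the sequence $\{\xi_l\}$ converges weakly to the constant $\int\xi_{a,b}$, and $\xi_l^*\rightharpoonup0$. By (17), its center is $0$. Now compare (5) with (18).

Step 2. *There is $\theta\in\mathbb R$ such that*
$$F(t):=t-\kappa_q\Big(\frac{|t|^q}q+\frac1{q'}\Big)\le\theta\,t^*\qquad\text{for all }t\in\mathbb R. \tag{19}$$

By (18) and Young's inequality, $\int F(\xi_{a,b})\le0$. This says that
$$\frac{F(a)}{a^{q-1}}\le-\frac{F(-b)}{b^{q-1}}\qquad\text{for all }a,b>0.$$
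Choose $\theta$ between the supremum of the left side and the infimum of the right side. Since also $F(0)\le0$, inequality (19) follows.

Step 3. *$\kappa(L^q)\le\kappa_q$.*

By translation and scaling, it suffices to consider a bounded sequence $\{\xi_l\}$ with center $0$, with $\lim_{\mathcal U}\|\xi_l\|_q=1$, and with weak limit $\hat\xi\ne0$. Put $h=\hat\xi/\|\hat\xi\|_q$. For real $t$, inequality (17) gives
$$\|\xi_l\|_q^q\ge\|\xi_l-th\|_q^q+qt\int(\xi_l-th)^*h.$$
Since $\rho(0)\le\rho(th)$, we obtain $t\lim_{\mathcal U}\int(\xi_l-th)^*h\le0$. Letting $t\to0$ from both sides and using uniform continuity, we find $\lim_{\mathcal U}\int\xi_l^*h=0$.

Where $h\ne0$, substitute $\xi_l/h$ in (19) and multiply by $|h|^q$. The result is
$$\xi_lh^*\le\kappa_q\Big(\frac{|\xi_l|^q}q+\frac{|h|^q}{q'}\Big)+\theta\,\xi_l^*h,$$
and this is also true where $h=0$. Integrating and taking the limit along $\mathcal U$ gives $\|\hat\xi\|_q\le\kappa_q$. □

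**Remark 7.** By Corollary 1 and Theorem 2, the weights that guarantee convergence in $L^q(\Omega)$ are exactly the numbers $\lambda\ge\kappa_q$. For $q=4$, the fourth power of the quotient in (18) equals $(s-2)^2/(s-1)^3$, where $s=t+1/t\ge2$. Its maximum is attained at $s=4$, so $\kappa_4=(4/27)^{1/4}\approx0.62$.

**Example 1.** *Let $q\ne2$, let $\Gamma$ be uncountable, and let $E=L^q([0,1]^\Gamma)$ with the product measure. Then no deterministic method solves (1) for all data. In particular, separability cannot simply be omitted from Corollary 1.*

To see this, let $Y$ be a separable closed subspace containing the constant $1$. All its elements depend on one countable set of coordinates. Let $\xi$ be the function $\xi_{1,2}$ of some other coordinate. By independence and (18), $\int\xi^*y=0$ for all $y\in Y$. Hence $P_Y\xi=0$ by (17), and $P_Y(1+t\xi)=1$ for all $t$.

The derivative of $\|1+t\xi\|_q^q$ at $t=0$ is $q\int\xi\ne0$. Thus $\|1+t\xi\|_q<1$ for some $t$, and $Y$ is not contractive. Condition (b) of Theorem 3 fails.

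### 3.2. Nearest Solutions of Capillarity Systems

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with outer normal $\vartheta$. Let $2\le q<\infty$ and $1<p_i<\infty$. The capillarity field used in [4] is
$$a_i(\zeta)=\Big(1+\frac{|\zeta|^{p_i}}{\sqrt{1+|\zeta|^{2p_i}}}\Big)|\zeta|^{p_i-2}\zeta.$$
It is the gradient of the convex function $G_i(\zeta)=\frac1{p_i}\big(|\zeta|^{p_i}+\sqrt{1+|\zeta|^{2p_i}}\big)$. Consider the system
$$\begin{cases}-\operatorname{div}a_i(\nabla u)+g_i(x,u)=f_i(x),&x\in\Omega,\\ a_i(\nabla u)\cdot\vartheta=0,&x\in\partial\Omega,\end{cases}\qquad i\in\mathbb N. \tag{20}$$
Here $g_i$ is measurable in $x$, and is non-decreasing and $\ell_i$-Lipschitz in its second variable, with $\ell_i>0$. We assume that $f_i$ and $g_i(\cdot,0)$ belong to $L^q(\Omega)$.

Let $X_i=\{u\in L^2(\Omega):\nabla u\in L^{p_i}(\Omega;\mathbb R^N)\}$. On $L^q(\Omega)$ define $A_iu=g_i(\cdot,u)-f_i$. For $u,b\in L^q(\Omega)$, declare that $b\in B_iu$ if $u\in X_i$ and
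$$\int_\Omega a_i(\nabla u)\cdot\nabla\psi=\int_\Omega b\psi\qquad\text{for all }\psi\in X_i.$$
By a weak solution of (20) we mean an element of $S=\bigcap_i(A_i+B_i)^{-1}0$.

**Lemma 7.** *In $L^q(\Omega)$, the mapping $A_i$ is $(1/\ell_i)$-cocoercive and $B_i$ is m-accretive.*

**Proof.** The difference quotients of $t\mapsto t-2g_i(x,t)/\ell_i$ lie in $[-1,1]$, which proves the first claim.

For the second we use the usual truncation argument (compare [22]). Let $f\in L^q(\Omega)\subset L^2(\Omega)$ and $s>0$. The functional $\frac12\|u-f\|_2^2+s\int G_i(\nabla u)$ is convex, continuous and coercive on the reflexive space $X_i$. Its minimizer satisfies
$$\int_\Omega(u-f)\psi+s\int_\Omega a_i(\nabla u)\cdot\nabla\psi=0\qquad\text{for all }\psi\in X_i. \tag{21}$$

Let $(u,f)$ and $(\tilde u,\tilde f)$ be any two pairs in $X_i\times L^q(\Omega)$ satisfying (21). Let $\tau$ be the truncation of $u-\tilde u$ at the levels $\pm k$. Since $q\ge2$, the function $\psi=\tau^*$ is a non-decreasing Lipschitz function of $u-\tilde u$, and it belongs to $X_i$. Subtracting the two equations and using the monotonicity of $a_i$, we get
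$$\|\tau\|_q^q\le\int_\Omega(u-\tilde u)\tau^*\le\int_\Omega(f-\tilde f)\tau^*\le\|f-\tilde f\|_q\|\tau\|_q^{q-1}.$$
Letting $k\to\infty$ gives $\|u-\tilde u\|_q\le\|f-\tilde f\|_q$, so $B_i$ is accretive. The choice $\tilde u=\tilde f=0$ shows that the minimizer $u$ lies in $L^q(\Omega)$. Hence $f\in u+sB_iu$. □

**Theorem 5.** *Suppose that (20) has a weak solution. Run (7) in $L^q(\Omega)$ with a dense sequence $\{y_n\}$, with $\lambda\ge\kappa_q$, and with parameters satisfying (i) and (ii) for $\mu_i=1/\ell_i$. Then $\{z_n\}$ converges in $L^q(\Omega)$ to the weak solution $\bar u$ nearest to $u_1$ in the $L^q$ norm. This is the unique $\bar u\in S$ satisfying the variational inequality*
$$\int_\Omega|u_1-\bar u|^{q-2}(u_1-\bar u)(z-\bar u)\,dx\le0\qquad\text{for all }z\in S.$$

**Proof.** Convergence follows from Lemma 7, Theorem 4 and Corollary 1. The inequality is the necessary and sufficient optimality condition for minimizing the differentiable strictly convex function $\|u_1-\cdot\|_q^q$ over the convex set $S$. □

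**Remark 8.** The choice of norm affects the solution obtained. If $g_i=0$ and $f_i=0$, then $S$ consists of the constants. A projection method in $L^2(\Omega)$ selects the mean value of $u_1$, whereas Theorem 5 selects its best constant approximation in $L^q(\Omega)$.

## References

1. Nakajo, K.; Takahashi, W. Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.* **2003**, *279*, 372–379.
2. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
3. Khan, S.A.; Suantai, S.; Cholamjiak, W. Shrinking projection methods involving inertial forward-backward splitting methods for inclusion problems. *RACSAM* **2019**, *113*, 645–656.
4. Wei, L.; Shang, Y.; Agarwal, R.P. New inertial forward-backward mid-point methods for sum of infinitely many accretive mappings, variational inequalities, and applications. *Mathematics* **2019**, *7*, 466.
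5. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Forward-backward splitting methods for accretive operators in Banach spaces. *Abstr. Appl. Anal.* **2012**, *2012*, 109236.
6. Wei, L.; Duan, L.; Agarwal, R.P.; Chen, R.; Zheng, Y. Modified forward-backward splitting midpoint method with superposition perturbations for the sum of two kinds of infinite accretive mappings and its applications. *J. Inequal. Appl.* **2017**, *2017*, 227.
7. Cholamjiak, P.; Shehu, Y. Inertial forward-backward splitting method in Banach spaces with application to compressed sensing. *Appl. Math.* **2019**, *64*, 409–435.
8. Ibaraki, T.; Saejung, S. On shrinking projection method for cutter type mappings with nonsummable errors. *J. Inequal. Appl.* **2023**, *2023*, 92.
9. Uba, M.O. Perturbation-resilient inertial Krasnosel'skiĭ-type hybrid retractions for generalized nonexpansive mappings. *arXiv* **2026**, arXiv:2606.00528.
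10. Xu, H.K. Strong convergence of approximating fixed point sequences for nonexpansive mappings. *Bull. Austral. Math. Soc.* **2006**, *74*, 143–151.
11. Matsushita, S.; Takahashi, W. Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. *Appl. Math. Comput.* **2008**, *196*, 422–425.
12. Kimura, Y.; Nakajo, K. Some characterizations for a family of nonexpansive mappings and convergence of a generated sequence to their common fixed point. *Fixed Point Theory Appl.* **2010**, *2010*, 732872.
13. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
14. Browder, F.E. Semicontractive and semiaccretive nonlinear mappings in Banach spaces. *Bull. Am. Math. Soc.* **1968**, *74*, 660–665.
15. Phelps, R.R. *Convex Functions, Monotone Operators and Differentiability*, 2nd ed.; Lecture Notes in Mathematics 1364; Springer: Berlin, Germany, 1993.
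16. Edelstein, M. The construction of an asymptotic center with a fixed-point property. *Bull. Am. Math. Soc.* **1972**, *78*, 206–208.
17. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
18. Solimini, S.; Tintarev, C. Concentration analysis in Banach spaces. *Commun. Contemp. Math.* **2016**, *18*, 1550038; arXiv:1502.00414.
19. Hiriart-Urruty, J.-B.; Lemaréchal, C. *Convex Analysis and Minimization Algorithms II*; Springer: Berlin, Germany, 1993.
20. Bauschke, H.H.; Chen, J.; Wang, X. A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. *arXiv* **2012**, arXiv:1211.1639.
21. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
22. Bénilan, P.; Crandall, M.G. Completely accretive operators. In *Semigroup Theory and Evolution Equations*; Marcel Dekker: New York, NY, USA, 1991; pp. 41–75.
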